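# The Minimal Match for Funding Public Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how little a sponsor can pay in matching funds while still limiting the underfunding of a public good. The setting is that of Buterin, Hitzig and Weyl: complete information, quasi-linear concave preferences and an outside sponsor. We consider all upper semicontinuous rules that fund each good from its own contributions and whose match never falls when someone gives more. Suppose such a rule keeps the marginal social value of funding at most $k$ in every equilibrium with at least $k$ contributors. Then at every contribution profile it pays at least as much as one explicit rule, Truncated Quadratic Finance. That rule attains the bound, and it is the only one of these rules that never subsidizes a good, in equilibrium, to a marginal value below $k$. It pays nothing to a good backed by $k$ or fewer accounts. In an example with $N$ citizens, one of its equilibria yields nearly $N-1$ times the welfare gain of capital-constrained Quadratic Finance from the same budget. We also prove that Quadratic Finance is the only upper semicontinuous good-by-good rule that always has an optimal equilibrium and has no suboptimal nonzero one.

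## 1. Introduction

A sponsor of public goods rarely has enough money to fund them all optimally. She must tolerate some underfunding, and would like to pay no more than her tolerance requires.

Buterin, Hitzig and Weyl (2019, henceforth BHW) showed how a sponsor with unlimited funds can reach the optimum without knowing anyone's preferences. Their Quadratic Finance (QF) rule turns contributions $c_1,\dots,c_N$ into funding $(\sum_i\sqrt{c_i})^2$. For a sponsor with limited funds they proposed Capital-constrained Quadratic Finance (CQF), which pays a fraction $\alpha$ of the QF subsidy. Under CQF the last dollar spent on a widely supported good is worth about $k=1/\alpha$ to society. BHW left two questions for later work: whether the quadratic formula is the only optimal one, and when CQF allocates a limited budget exactly optimally.

We approach both questions through a lower bound. Consider any upper semicontinuous rule that treats goods separately and never reduces its match when a citizen gives more. It may be asymmetric or nonconcave, and may have caps and jumps. We show that if it holds marginal social value to at most $k$ in all equilibria with at least $k$ contributors, then at every contribution profile it must provide at least

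$$
\min\Big\{\sum_i \frac{c_i}{w_i}\;:\;0\le w_i\le 1,\ \sum_i w_i\le k\Big\}.
$$

This expression is itself such a rule, which we call Truncated Quadratic Finance (TQF). Each good has a threshold. A contribution below the threshold is raised to the geometric mean of itself and the threshold, and a larger one is passed on unchanged.

The bound shows how far CQF can be improved. On a good with dispersed support, CQF pays more than is necessary by a fraction $1-\alpha$ of all private contributions. CQF also rewards a fraud ring with just two accounts, whereas under TQF a ring acting alone needs more than $k$. Finally, TQF equalizes marginal values exactly across subsidized goods. When $k$ is set to exhaust the budget and citizens coordinate, a fully informed sponsor who took the contributions as given would not move any of her money. A related argument settles the uniqueness of QF without any monotonicity assumption.

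The results have two limits. First, the lower bound compares rules at the same contributions. It does not say that TQF is cheapest in the equilibrium of every economy, because contributions respond to the rule. Second, TQF can have unsubsidized equilibria in which too few citizens participate. We examine both issues below.

Section 2 gives background and Section 3 sets out the model. Section 4 defines TQF and proves the lower bound and the uniqueness results. Section 5 treats budgets, crowding out, fraud and coordination. Section 6 illustrates the rule in campaign finance, and Section 7 concludes.

## 2. Background

### 2.1 Limited matching funds

When $m$ citizens give equal amounts under QF, they cover only a fraction $1/m$ of the funding. The sponsor's bill therefore grows quickly. Pasquini (2020) documents that the pools in the main categories of two Gitcoin rounds were exhausted within days. In practice, the design that matters is the one used when the pool binds.

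### 2.2 Literature

The closest work is by Pasquini. Pasquini (2020) observes that CQF does not equalize marginal social values across goods. Pasquini (2022) divides a fixed pool in proportion to QF scores and derives equal marginal values from the first-order conditions. As he notes, a contribution can then raise a good's funding by less than its own amount. TQF equalizes marginal values without this defect, and we characterize it as the only rule that does so in the sense of Definition 2.

Lalley and Weyl (2018) show that quadratic costs are uniquely optimal for price-taking voters whose votes are added. BHW derive QF within a quasi-additive family and compare it with power rules. Our uniqueness result assumes no functional form.

Work on collusion has discounted the contributions of socially connected donors (Miller, Weyl and Erichsen 2022; Miller, Weyl and Kanich 2025). TQF uses no social information. Freitas and Maldonado (2022) study QF under incomplete information, which we do not consider. Mechanisms in which a citizen's payment depends on the messages of others, such as that of Groves and Ledyard (1977), are also outside our scope.

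The formula for TQF is known in another field. As a function of $(\sqrt{c_1},\dots,\sqrt{c_N})$ it is the square of the $k$-support norm of Argyriou, Foygel and Srebro (2012), in the variational form studied by McDonald, Pontil and Stamos (2016). Our contribution is its role as the extremal funding rule. The proofs also use the weighted potentials of Monderer and Shapley (1996) and the quadratic penalization familiar from viscosity solutions (Crandall, Ishii and Lions 1992).

## 3. Model

There are $N\ge2$ citizens. Preferences are additive across goods and, except in Proposition 7(b), goods are funded separately. We therefore study one good at a time until Section 5.

### 3.1 Preferences and contributions

A *valuation* is a concave, nondecreasing, continuously differentiable function on $[0,\infty)$ that vanishes at $0$ and whose derivative tends to $0$ at infinity. An *economy* assigns a valuation $V_i$ to each citizen. Write $V=\sum_iV_i$.

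Citizen $i$ contributes $c_i\ge0$ and obtains $V_i(F)-c_i$ when the good receives funding $F$. An outside sponsor covers the deficit. We write $|c|=\sum_ic_i$ for total contributions, $n(c)$ for the number of positive contributions, and $e_i$ for the $i$th unit vector. An *equilibrium* is a pure Nash equilibrium under complete information.

### 3.2 Funding rules

**Definition 1 (Rules and Matching Rules).** A *rule* is an upper semicontinuous function $\Phi:\mathbb R_+^N\to\mathbb R_+$ with $\Phi(0)=0$. Its *subsidy* at $c$ is $\Phi(c)-|c|$. It is a *matching rule* if the subsidy is nondecreasing in each contribution.

Upper semicontinuity allows a bonus that is paid on reaching a target. The matching property is the weak form of BHW's individual rationality: a dollar given through the rule does at least as much as a dollar given directly.

At any equilibrium of a matching rule we have $V_i'(F)\le1$ for all $i$, since otherwise $i$ would give more. Hence $F\ge F_0$, where

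$$
F_0=\min\{y\ge0:\ V_i'(y)\le 1\text{ for all }i\}
$$

is the lowest equilibrium level under unmatched private giving.

### 3.3 Guarantees and optimality

An equilibrium is *optimal* if its funding level maximizes $V(y)-y$. Like BHW, we measure underfunding by the marginal social value $V'(F)$. Fix a real number $k\in[1,N]$.

**Definition 2 (Guarantee and Exactness).** A rule has *guarantee $k$* if, in every economy, each equilibrium with $n(c)\ge k$ satisfies $V'(F)\le k$. It is *$k$-exact* if, in addition, each equilibrium with a positive subsidy satisfies $V'(F)\ge k$.

Some participation condition is needed, since even under QF it can be an equilibrium for nobody to fund a valuable good. Exempting all equilibria with fewer than $k$ contributors makes our lower bound stronger. Section 5.4 shows that the bound remains sharp if only the zero profile is exempt.

### 3.4 Existing rules

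BHW's rules are

$$
\Phi^{QF}(c)=\Big(\sum_i\sqrt{c_i}\Big)^2,\qquad \Phi^{CQF}(c)=\alpha\,\Phi^{QF}(c)+(1-\alpha)|c|,\quad 0<\alpha\le1 .
$$

For $c\ne0$ let $\sigma_i=\sqrt{c_i}/\sum_j\sqrt{c_j}$. At a nonzero equilibrium of CQF the first-order conditions give

$$
V_i'(F)=\frac{\sigma_i}{\alpha+(1-\alpha)\sigma_i}. \tag{1}
$$

This includes noncontributors, whose marginal match is infinite. Summing shows that CQF has guarantee $1/\alpha$.

For $\alpha<1$, however, CQF is not exact. It subsidizes a good with two equal contributors at marginal value $2/(1+\alpha)$, while widely supported goods are left near $1/\alpha$. The scaled rule $\alpha\Phi^{QF}$ removes this gap, but it takes money from a lone contributor and so is not a matching rule.

## 4. Design and Analysis

Let $W_k=\{w\in[0,1]^N:\sum_iw_i\le k\}$ and $\ell_w(c)=\sum_ic_i/w_i$, with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

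**Definition 3 (Truncated Quadratic Finance).** The TQF rule with parameter $k$ is

$$
Q_k(c)=\min_{w\in W_k}\ell_w(c).
$$

The Cauchy–Schwarz inequality gives $Q_1=\Phi^{QF}$ and $Q_k\ge\Phi^{QF}/k$.

**Lemma 1 (Form of TQF).** *$Q_k$ is a concave matching rule, homogeneous of degree one.*

*(a) If $n(c)\le k$, then $Q_k(c)=|c|$.*

*(b) If $n(c)\ge k$, there is $\tau>0$ such that the numbers $w_i=\min\{1,\sqrt{c_i}/\tau\}$ sum to $k$. For any such $\tau$,*

$$
Q_k(c)=\ell_w(c)=\sum_i\max\{c_i,\ \tau\sqrt{c_i}\},\qquad \frac{\partial Q_k}{\partial c_i}(c)=\frac1{w_i},
$$

*where the derivative is one-sided and infinite if $c_i=0$.*

**Proof.** Mixing $w$ with a small multiple of $(k/N,\dots,k/N)$ shows that the infimum over strictly positive $w\in W_k$ is the same. Thus $Q_k(c)$ and $Q_k(c)-|c|$ are infima of linear functions with nonnegative coefficients. This proves the first sentence. For (a), take $w$ to be the indicator of the contributors.

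For (b), the sum $\sum_i\min\{1,\sqrt{c_i}/\tau\}$ is continuous in $\tau$, equals $n(c)$ for small $\tau$, and tends to $0$. So a suitable $\tau$ exists. Put

$$
h(a)=\min_{0\le v\le1}\Big(\frac av+\tau^2v\Big)=\begin{cases}2\tau\sqrt a,&a\le\tau^2,\\ a+\tau^2,&a\ge\tau^2.\end{cases}
$$

For every profile $c'$ and every $w'\in W_k$ we have $\ell_{w'}(c')\ge\sum_ih(c_i')-k\tau^2$, with equality at $(c,w)$. Hence $Q_k(c)=\ell_w(c)$, and

$$
Q_k(c+te_i)-Q_k(c)\ge h(c_i+t)-h(c_i).
$$

If $c_i=0$, the right side is $2\tau\sqrt t$ for small $t>0$. If $c_i>0$, the left side is at most $t/w_i$, and $h'(c_i)=1/w_i$. The derivative follows in both cases. ∎

The threshold mentioned in the introduction is $\tau^2$. If every $\sigma_i$ is at most $1/k$, no contribution exceeds the threshold and $Q_k(c)=\Phi^{QF}(c)/k$.

### 4.1 Baseline analysis

Call an equilibrium of $Q_k$ *regular* if $V'(F)\le k$.

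**Proposition 1 (Exactness of TQF).** *Every equilibrium of $Q_k$ with $n(c)\ge k$ satisfies $V'(F)=k$. In particular, $Q_k$ is $k$-exact. Every economy has a regular equilibrium.*

**Proof.** If $n(c)\ge k$, Lemma 1 and the first-order conditions give $V_i'(F)=w_i$ for each contributor. A noncontributor faces an infinite marginal match, so $V_i'(F)=0=w_i$ for her. Summing gives $V'(F)=k$. A positive subsidy requires $n(c)>k$, so $Q_k$ is $k$-exact.

For existence, suppose that a level $x$ and a profile $c$ satisfy

$$
v:=(V_i'(x))_i\in W_k\quad\text{and}\quad Q_k(c)=\ell_v(c)=x. \tag{2}
$$

Then $c$ is a regular equilibrium. Indeed, if $v_i=0$, citizen $i$ pays nothing and her valuation is at its maximum. If $v_i>0$, concavity and $Q_k\le\ell_v$ give

$$
V_i(Q_k(c+te_i))-V_i(x)\le v_i\,[\ell_v(c+te_i)-x]=t .
$$

Let $\kappa=V'(F_0)$. If $\kappa\le k$, then (2) holds with $x=F_0$ and

$$
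c=F_0e_j, \tag{3}
$$

where $j$ is chosen so that $V_j'(F_0)=1$ when $F_0>0$. If $\kappa\ge k$, choose $x\ge F_0$ with $V'(x)=k$ and set

$$
c_i=x\,v_i^2/k. \tag{4}
$$

Condition (2) is immediate if $x=0$. Otherwise $n(c)\ge k$ because each $v_i\le1$, and (2) follows from Lemma 1(b) with $\tau^2=x/k$ and $w=v$. ∎

### 4.2 Intuition

Under a smooth rule, citizen $i$ buys a marginal dollar of funding at the price $w_i=1/\partial_i\Phi$, and in equilibrium this price equals her marginal value. The matching property says that each price is at most $1$. The guarantee says that the prices sum to at most $k$. As contributions grow along the ray from $0$ to $c$, funding therefore grows at the rate $\sum_ic_i/w_i\ge Q_k(c)$.

A general rule need not have derivatives, and the guarantee constrains it only at equilibria. We must show that kinks, jumps and nonconcavities offer no way around the bound.

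### 4.3 The lower bound

For $L>0$ and $z\in\mathbb R$, define

$$
u_L(z)=\frac{1-e^{-Lz}}{L}=\int_0^ze^{-Ls}\,ds .
$$

This is increasing in $z$, nonincreasing in $L$, and at most $\min\{z,1/L\}$. The valuation $U_{x,L}(y)=e^{Lx}u_L(y)$ satisfies

$$
U_{x,L}(y)-U_{x,L}(x)=u_L(y-x),\qquad U_{x,L}'(x)=1 .
$$

The next lemma turns a local bound on a rule into a global equilibrium.

**Lemma 2 (Realizing an Equilibrium).** *Let $\Phi$ be a matching rule, let $c$ have contributor set $S$, and put $x=\Phi(c)$. Suppose there are $M>0$ and numbers $\mu_i$ such that, for $i\in S$ and all sufficiently small $|t|$,*

$$
\Delta_i(t):=\Phi(c+te_i)-x\le\mu_it+Mt^2 .
$$

*Then $\mu_i\ge1$ for $i\in S$. For large $L$, the profile $c$ is an equilibrium of the economy with $V_i=U_{x,L}/\mu_i$ for $i\in S$ and $V_i=0$ otherwise.*

**Proof.** The matching property gives $\Delta_i(t)\ge t$ for $t>0$, so $\mu_i\ge1$. Citizens outside $S$ have no reason to give. For $i\in S$ we must show that $u_L(\Delta_i(t))\le\mu_it$ for all $t\ge-c_i$.

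Fix $L_0>2M$. Taylor expansion gives

$$
u_{L_0}(\mu_it+Mt^2)=\mu_it+(M-L_0\mu_i^2/2)\,t^2+O(|t|^3).
$$

So there is $\delta>0$ such that the required inequality holds for $|t|\le\delta$ and $L=L_0$. It then holds on the same interval for every $L\ge L_0$.

For $t>\delta$ it holds as soon as $1/L\le\delta$. For $-c_i\le t<-\delta$, the matching property gives $\Delta_i(t)\le t<-\delta$. Since $u_L(-\delta)\to-\infty$ as $L\to\infty$, for large $L$ we have $u_L(\Delta_i(t))\le-\mu_ic_i\le\mu_it$. ∎

We can now prove the main result.

**Proposition 2 (The Minimal Match).** *If a matching rule $\Phi$ has guarantee $k$, then $\Phi(c)\ge Q_k(c)$ for every profile $c$. This holds even if the guarantee is required only in economies of the form $V_i(y)=a_i(1-e^{-Ly})$ with $a_i\ge0$ and $L>0$.*

**Proof.** Suppose that $\Phi(b)<Q_k(b)$ for some profile $b$, with contributor set $S$. Since $\Phi(b)\ge|b|$, Lemma 1(a) shows that $S$ has more than $k$ members. Choose $r$ and $a\in(0,1)$ with

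$$
\Phi(b)<r(1-a),\qquad r<Q_k(b).
$$

Let $D=\{c: ab_i/2\le c_i\le2b_i\text{ for all }i\}$. For $M>0$, the upper semicontinuous function

$$
G_M(c,s)=\Phi(c)-rs-M\|c-sb\|_2^2
$$

attains its maximum over $D\times[a,1]$ at some $(c^M,s_M)$. Comparing with the point $(ab,a)$ gives

$$
\Phi(c^M)\ge r(s_M-a)+M\|c^M-s_Mb\|_2^2 . \tag{5}
$$

Since $\Phi(c^M)\le\Phi(2b)$, it follows that $c^M-s_Mb\to0$ as $M\to\infty$. For large $M$, then, $ab_i/2<c_i^M<2b_i$ for every $i\in S$.

Moreover, $s_M<1$ for all large $M$. Otherwise there would be a sequence along which $c^M\to b$ and, by (5), $\Phi(c^M)\ge r(1-a)$. Upper semicontinuity would give $\Phi(b)\ge r(1-a)$, contrary to our choice.

Fix such a large $M$, write $(c,s)$ for the maximizer, and set $\mu=2M(c-sb)$. Raising $s$ cannot increase $G_M$, so

$$
\sum_{i\in S}\mu_ib_i\le r .
$$

Changing $c_i$ cannot increase $G_M$ either, so $\Phi(c+te_i)-\Phi(c)\le\mu_it+Mt^2$ for $i\in S$ and small $|t|$.

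By Lemma 2, each $\mu_i$ with $i\in S$ is at least $1$, and $c$ is an equilibrium of an economy of the stated form in which $V'(\Phi(c))=\sum_{i\in S}1/\mu_i$. This equilibrium has more than $k$ contributors, so the sum is at most $k$. The vector with $w_i=1/\mu_i$ on $S$ and $w_i=0$ elsewhere therefore lies in $W_k$. Hence

$$
Q_k(b)\le\ell_w(b)=\sum_{i\in S}\mu_ib_i\le r,
$$

a contradiction. ∎

By Proposition 1, a single rule attains this bound at all profiles. Taking $\alpha=1/k$ and using $Q_k\ge\Phi^{QF}/k$, we obtain

$$
0\le\Phi^{CQF}(c)-Q_k(c)\le(1-\alpha)|c|,
$$

with equality on the right whenever every $\sigma_i\le\alpha$. No matching rule with guarantee $1/\alpha$ saves more than TQF at any profile.

### 4.4 Uniqueness

To bound a rule from above, we use economies in which valuations are proportional.

**Lemma 3 (Weighted Potential).** *Let $\Phi$ be any rule, $U$ a bounded valuation and $w$ a strictly positive vector. Then $U(\Phi(c))-\ell_w(c)$ attains its maximum, and every maximizer is an equilibrium of the economy $V_i=w_iU$.*

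**Proof.** The function is upper semicontinuous and tends to $-\infty$ as $|c|\to\infty$. A deviation by citizen $i$ changes her payoff by $w_i$ times the change in this function. ∎

**Proposition 3 (Uniqueness of TQF).** *Let $\Phi$ be a rule whose subsidized equilibria satisfy $V'(F)\ge k$ in every economy. Then $\Phi\le Q_k$. Consequently, $Q_k$ is the only $k$-exact matching rule.*

**Proof.** Suppose $\Phi(b)>Q_k(b)$. There is a strictly positive $w\in W_k$ with $\sum_iw_i<k$ and $\Phi(b)>\ell_w(b)$. For small $L$ we also have $u_L(\Phi(b))>\ell_w(b)$. Apply Lemma 3 with $U=u_L$. The maximum is positive, so a maximizer $c$ satisfies

$$
\Phi(c)\ge u_L(\Phi(c))>\ell_w(c)\ge|c| .
$$

This is a subsidized equilibrium with $V'(F)\le\sum_iw_i<k$, a contradiction. The last claim follows from Propositions 1 and 2. ∎

For full optimality the matching property can be dropped. The first-order condition $\sum_i1/\partial_i\Phi=1$ does not by itself identify QF, since every linear rule $\ell_w$ with positive weights summing to one satisfies it. The following result answers BHW's question for rules that treat goods separately.

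**Proposition 4 (Uniqueness of QF).** *QF is the only rule such that, in every economy, (i) some equilibrium is optimal and (ii) every nonzero equilibrium is optimal.*

**Proof.** QF has both properties by Proposition 1 with $k=1$.

Let $\Phi$ have both properties. A subsidized equilibrium is nonzero and has $F>0$, so (ii) gives $V'(F)=1$. Proposition 3 then gives $\Phi\le\Phi^{QF}$.

Fix a strictly positive $w$ with $\sum_iw_i=1$, and for $x>0$ let

$$
K(x)=\inf\{\ell_w(c):\Phi(c)=x\}.
$$

In the economy $V_i=w_iU_{x,L}$ the only optimal level is $x$. Take $L=1$. By (i) some equilibrium $c$ has $\Phi(c)=x$. Each citizen could give nothing, so $c_i\le V_i(x)=w_i(e^x-1)$. Thus

$$
0\le K(x)\le N(e^x-1). \tag{6}
$$

Now fix $0<a<b$ and choose $L$ with $(e^{La}-1)/L>N(e^b-1)$. For $x\in[a,b]$, let $c^x$ maximize $U_{x,L}(\Phi(c))-\ell_w(c)$. By (6) the maximum is positive, so $c^x\ne0$. Lemma 3 and (ii) give $\Phi(c^x)=x$.

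Maximality gives $\ell_w(c^x)=K(x)$. It also gives $K(y)-K(x)\ge u_L(y-x)$ for $y\in[a,b]$. Exchanging $x$ and $y$, we find

$$
u_L(y-x)\le K(y)-K(x)\le-u_L(x-y).
$$

Hence $K'=1$ on $(a,b)$, and so on all of $(0,\infty)$. Letting $x\to0$ in (6) shows that $K(x)=x$. Therefore

$$
x=\Phi(c^x)\le\Phi^{QF}(c^x)\le\ell_w(c^x)=x .
$$

Equality in the Cauchy–Schwarz inequality forces $c^x_i=xw_i^2$. Every strictly positive profile has this form for some $x$ and $w$, so $\Phi=\Phi^{QF}$ on such profiles. On the boundary, upper semicontinuity gives $\Phi\ge\Phi^{QF}$, which completes the proof. ∎

## 5. Variations and Extensions

We now ask what these results mean for a sponsor with many goods, a fixed budget and possibly dishonest participants.

### 5.1 A fixed budget

Let $p$ range over a finite set of goods, and let the sponsor have budget $B$. Citizens take the announced $k$ as given, as they take $\alpha$ in BHW. Write $s^p$ for the subsidy to good $p$. A *balanced outcome* is a value $k\in[1,N]$ together with a regular equilibrium $c^p$ of $Q_k$ for each good, such that $\sum_ps^p\le B$, with equality unless $k=1$.

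**Proposition 5 (Exact Allocation of a Budget).** *If each $V^p$ is strictly concave, a balanced outcome exists for every $B\ge0$. In any balanced outcome, the subsidies maximize*

$$
\sum_p\big[V^p(|c^p|+g^p)-g^p\big]
$$

*over all grants $g^p\ge0$ with $\sum_pg^p\le B$.*

**Proof.** Consider one good, and recall that $\kappa=V'(F_0)\le N$. For $k\ge\kappa$, profile (3) is a regular equilibrium with no subsidy. For $k\le\kappa$, strict concavity makes profile (4) and its subsidy continuous in $k$.

At $k=\kappa$ both profiles satisfy (2) with $x=F_0$. So does every profile on the segment between them, because $Q_k$ is concave, $Q_k\le\ell_v$, and $\ell_v$ is constant on the segment.

Now lower $k$ from $N$ to $1$, pausing at each good's $\kappa$ to move along its segment. The total subsidy starts at zero and varies continuously. Stop when it reaches $B$, or at $k=1$ if it never does. This gives a balanced outcome.

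In any balanced outcome, $V^{p\prime}(F^p)=k$ if $s^p>0$. If $s^p=0$, then $V^{p\prime}(F^p)\le k$ and $g^p\ge s^p$. By concavity, the gain from replacing $s$ by $g$ is at most

$$
\sum_p\big(V^{p\prime}(F^p)-1\big)(g^p-s^p)\le(k-1)\sum_p(g^p-s^p)\le0 .\qquad∎
$$

BHW obtain this equalization approximately, for goods with many small contributors. One narrowly supported good can make the approximation fail badly. In the next result, welfare is $\sum_p[V^p(F^p)-F^p]$ and gains are measured against unmatched private giving.

**Proposition 6 (Loss from CQF).** *Let $N\ge3$, $B>0$ and $\varepsilon>0$. There is an economy with two goods in which a balanced outcome of TQF raises welfare by at least $(N-1)B-\varepsilon$, while every equilibrium of CQF that stays within budget, for any $\alpha$, raises it by at most $B+\varepsilon$. Total private contributions to each good are the same under the two rules.*

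**Proof.** Let $f_A$ be a strictly concave valuation with $f_A'(y)=A/y$ for $y\ge A/2$. Two citizens have valuation $f_{A^2}$ for good 1, and the rest do not value it. All $N$ citizens have valuation $f_A$ for good 2. Private giving funds the goods at $A^2$ and $A$, where their marginal social values are $2$ and $N$.

Under CQF, zero is not an equilibrium for either good. By (1), the $m$ supporters of a good give equal amounts and each has marginal value $1/(1+\alpha(m-1))$. Funding is $1+\alpha(m-1)$ times contributions, so contributions again total $A^2$ and $A$. The subsidies are $s^1=\alpha A^2$ and $s^2=\alpha(N-1)A$. The budget forces $\alpha\le B/A^2$. By concavity, the welfare gain is at most

$$
s^1+(N-1)s^2\le B+(N-1)^2B/A .
$$

Under TQF take $k=NA/(A+B)$, which is at least $2$ for $A\ge2B$. Use (3) for good 1 and (4) for good 2. Good 1 gets no subsidy. Good 2 gets funding $A+B$ from contributions totaling $A$. The outcome is balanced, and its gain is $NA\log(1+B/A)-B$. Now let $A\to\infty$. ∎

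### 5.2 Crowding out

Proposition 5 takes contributions as given, but subsidies can displace private giving (Bergstrom, Blume and Varian 1986). A stronger benchmark is an informed sponsor who anticipates this. She makes lump-sum grants $g^p\ge0$ with $\sum_pg^p\le B$, and citizens then top up each good to $\max\{F_0^p,g^p\}$.

Measure an outcome by $\mathcal W=B+\sum_p[V^p(F^p)-F^p]$, which is the citizens' total utility plus any unspent budget. Let $\mathcal W^*$ be the best value the informed sponsor can reach.

**Proposition 7 (One Half of the Informed Benchmark).**

*(a) Every balanced outcome of TQF has $\mathcal W\ge\frac{k}{2k-1}\mathcal W^*$.*

*(b) For each $\varepsilon>0$ there are numbers of citizens and goods for which the following holds. Take any map from contributions to nonnegative funding levels, possibly linking the goods. Suppose its total funding is upper semicontinuous and its total subsidy never exceeds $B>0$. Then some economy has an equilibrium with $\mathcal W\le(\frac12+\varepsilon)\mathcal W^*$.*

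**Proof.** (a) A good with $F^p>0$ has $V^{p\prime}(F^p)\ge1$. This follows from Proposition 1 if it has at least $k$ contributors, and from a contributor's first-order condition otherwise.

Let $y^p=\max\{F_0^p,g^p\}$. Moving from $F^p$ down to $y^p$ therefore cannot raise $V^p(y)-y$. Moving up raises it by at most $(k-1)g^p$, because $F^p\ge F_0^p$ and $V^{p\prime}(F^p)\le k$. Hence $\mathcal W^*\le\mathcal W+(k-1)B$. By concavity,

$$
\mathcal W\ge B+\sum_p\big(V^{p\prime}(F^p)-1\big)F^p\ge B+(k-1)\sum_ps^p=kB .
$$

These two inequalities prove (a).

(b) Take $n^2$ citizens and $n\ge2$ goods, and set $\theta=1/n$. Let $T(c)$ be total funding and $|c|$ total contributions. Since $T(c)\le|c|+B$, the function $\theta T(c)-|c|$ attains a maximum, which is nonnegative. Fix a maximizer $c$, with funding levels $F^p$ and total $T$. Then $|c|\le\theta T$, so $T\le B/(1-\theta)\le2B$.

As in Lemma 3, $c$ is an equilibrium when everyone values every good at $\theta y$. We make two changes. First, bend these functions downward beyond $2B$ so that they become valuations. Second, add to citizen 1's valuation of each funded good $p$ a valuation with slope $1$ on $[0,(1-\theta)F^p]$ and slope $0$ from $F^p$ on. Neither change raises the gain from any deviation, so $c$ remains an equilibrium. This is the monotonicity argument of Maskin (1999).

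In the new economy $\mathcal W\le B+nT$ and $(1-\theta)F^p\le F_0^p\le F^p$. The informed sponsor can give all of $B$ to the least funded good, which has $F^p\le\theta T$. Private giving then supplies at least $(1-\theta)^2T$ to the other goods. Since $V^p(y)-y\ge(n-1)y$ on $[0,2B]$,

$$
\frac{\mathcal W}{\mathcal W^*}\le\frac{B+nT}{(n-1)\,[B+(1-\theta)^2T]}\le\frac{1}{(1-\theta)^3}\Big(\theta+\frac1{2-\theta}\Big).
$$

The right side tends to $1/2$ as $n\to\infty$. ∎

The two parts concern different settings. Part (a) uses regular equilibria and a value of $k$ fitted to the budget. Part (b) concerns the worst equilibrium of a mechanism that respects the budget at every profile. We do not claim that a mechanism of the second kind attains one half.

### 5.3 Fraud and collusion

Suppose a ring controls $m$ accounts and funds a sham good that nobody else supports. Its *return* is the supremum of $\Phi(c)/|c|$ over nonzero profiles using only those accounts.

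**Proposition 8 (The Fraud Frontier).** *Under every matching rule with guarantee $k$, every ring of $m$ accounts has return at least $\max\{1,m/k\}$. Under $Q_k$ its return is exactly this. Moreover, for any set $R$ of $m<k$ accounts and any profile $c$,*

$$
Q_k(c)-|c|\le\frac1{k-m}\Big(\sum_{j\notin R}\sqrt{c_j}\Big)^2 .
$$

**Proof.** Taking $w_i=\min\{1,k/m\}$ on the ring shows that its return under $Q_k$ is at most $\max\{1,m/k\}$. Equal contributions attain this by Lemma 1. Proposition 2 extends the lower bound to all matching rules with guarantee $k$.

The last claim follows from Lemma 1(a) if nobody outside $R$ contributes. Otherwise put $Z=\sum_{j\notin R}\sqrt{c_j}$. Take $w_i=1$ on $R$ and $w_j=\min\{1,(k-m)\sqrt{c_j}/Z\}$ elsewhere. Then $w\in W_k$, and each outsider satisfies $c_j/w_j-c_j\le Z\sqrt{c_j}/(k-m)$. Summing gives the bound. ∎

BHW state that a profitable fraud under CQF needs at least $1/\alpha$ accounts. Their calculation omits the term $(1-\alpha)|c|$. With that term the return is $1+\alpha(m-1)$, so two accounts suffice. In their example, with $\alpha=0.1$ and twenty accounts each giving $x$, CQF pays $58x$ and not $40x$. Their figure and their threshold are correct for TQF, and Proposition 8 shows that no matching rule with the same guarantee does better.

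The last inequality of the proposition bounds what a few wealthy donors can draw from the pool, however much they give. Under CQF, a donor giving $x$ alongside one outside dollar draws $2\alpha\sqrt x$, which is unbounded. Identity checks remain necessary under TQF, since splitting a donation to a widely supported good can still raise its match.

### 5.4 Coordination and approximate welfare

Under TQF a small group receives no match, so citizens may fail to assemble a large enough one. An arbitrarily small change removes every such failure except the zero profile.

**Proposition 9 (Restoring Entry).** *For $\varepsilon\in(0,1)$, the matching rule $\Phi_\varepsilon=(1-\varepsilon)Q_k+\varepsilon\Phi^{QF}$ satisfies $V'(F)\le k$ at every nonzero equilibrium.*

**Proof.** At a nonzero profile, noncontributors face an infinite marginal match, so in equilibrium their marginal values are zero. If $n(c)<k$, it follows that $V'(F)\le n(c)<k$.

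If $n(c)\ge k$, take $\tau$ and $w$ from Lemma 1. Since $1\le k\le\sum_j\sqrt{c_j}/\tau$, we have $\sigma_i\le w_i$. Each contributor's marginal match is then $(1-\varepsilon)/w_i+\varepsilon/\sigma_i\ge1/w_i$. So $V_i'(F)\le w_i$, and these sum to $k$. ∎

Thus $Q_k$ is also the pointwise infimum of the matching rules that meet the guarantee at all nonzero equilibria.

A sponsor might hope to avoid the fraud frontier by accepting a fraction of the attainable surplus in place of a marginal guarantee. No positive fraction helps.

**Proposition 10 (Approximation Does Not Help).** *Let $\Phi$ be a rule with $\Phi(c)\ge|c|$. Suppose there is $\rho>0$ such that every nonzero equilibrium of every economy satisfies*

$$
V(F)\ge\rho\,\max_{y\ge0}\,[V(y)-ky].
$$

*Then every ring of $m$ accounts has return at least $\max\{1,m/k\}$. The rules $\Phi_\varepsilon$ satisfy the hypothesis with $\rho=1$ and approach this bound as $\varepsilon\to0$.*

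**Proof.** Every return is at least $1$. Suppose a ring $S$ of size $m$ has return $r<m/k$. Choose $\theta\in(k/m,1/r)$ and let $U(y)=\theta y+2u_1(y)$. On profiles supported on $S$,

$$
U(\Phi(c))-|c|\le2-(1-\theta r)|c|,
$$

so the left side has a maximizer $c$. It is nonzero because $U'(0)>1$ and $\Phi(c)\ge|c|$.

For $T>\Phi(c)$, let $U_T\le U$ be a valuation that agrees with $U$ on $[0,T]$. The profile $c$ remains a maximizer when $U$ is replaced by $U_T$. As in Lemma 3, it is an equilibrium when members of $S$ have valuation $U_T$ and everyone else has valuation zero. Its value $V(F)$ does not depend on $T$, whereas $V(T)-kT\ge(m\theta-k)T\to\infty$. This contradicts the hypothesis.

Finally, $V'(F)\le k$ implies $V(y)-ky\le V(F)$ for all $y$, so Proposition 9 gives the hypothesis for $\Phi_\varepsilon$. The return under $\Phi_\varepsilon$ is $(1-\varepsilon)\max\{1,m/k\}+\varepsilon m$. ∎

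## 6. Application

Public matching of campaign donations, BHW's leading application, usually combines a match rate with a ceiling. TQF derives a tapering rate and a threshold from the single parameter $k$. The table shows the public subsidy to three hypothetical candidates when $k=1/\alpha=10$.

| Donations (dollars) | CQF subsidy | TQF subsidy |
|---|---:|---:|
| 100 gifts of 25 | 24,750 | 22,500 |
| 5 gifts of 10,000 | 20,000 | 0 |
| 100 gifts of 25 and one of 1,000,000 | 124,750 | 25,278 |

Under CQF the single large gift in the third row draws 100,000 dollars of additional public money. Under TQF it draws about 2,800. By Proposition 2, no matching rule with guarantee $10$ can pay less than the last column in any row.

## 7. Conclusion

Among good-by-good matching rules that limit underfunding to a factor $k$, one rule pays the least at every contribution profile. It is also the only $k$-exact rule in that class, and it gives a self-dealing ring the smallest return. At $k=1$ it is QF, which we have characterized without assuming smoothness, symmetry or monotonicity.

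Our analysis assumes complete information, and our positive results for budgets assume that citizens take $k$ as given. It remains to study TQF when $k$ is computed from the contributions and citizens anticipate their effect on it. It is also open whether the pointwise bound extends to rules that use a citizen's contributions to other goods. Experiments could show how often citizens reach the regular equilibrium, and how large $\varepsilon$ must be to help them.
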